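# Hierarchical Community Decomposition Via Size-Weighted Cuts: The Trade-off up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $(\lambda,\delta)$-hierarchical community decomposition (HCD) divides a network recursively down to single vertices. The parameter $\lambda$ limits how loosely a part of a community may be attached to it, and $\delta$ limits how tightly a group of sibling communities may be connected. Kennedy, Morgenstern, Wilfong and Zhang introduced this notion and stated that every $n$-vertex graph has an $(O(\log n),O(1))$-HCD.

For all $\lambda\ge3$ and $\delta\ge1$, we determine up to a constant factor which pairs can be guaranteed. Let $H=\lambda\ln(1+\delta/\lambda)+\delta\ln(1+\lambda/\delta)$. Every weighted graph with $\log_2 n\le(\frac12-\frac1\lambda)H$ has a $(\lambda,\delta)$-HCD, and some unweighted graph with $\log_2 n\le72H$ has none. In particular, for fixed $0<\varepsilon\le1$, either parameter can be $O(\log n/\log\log n)$ when the other is $\log^{1+\varepsilon}n$, and $O(1/\varepsilon)$ when the other is $n^\varepsilon$.

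The stated $(O(\log n),O(1))$ bound turns out to be false under its published definition, even for graphs of maximum degree four. Its proof applies to a weaker notion. For that notion we improve the bound and match it up to a constant factor. Like the earlier construction, ours takes exponential time.

## 1. INTRODUCTION

Social, biological and communication networks tend to fall into communities, which in turn fall into smaller ones. A *decomposition tree* of a network $G=(V,E)$ records such a structure. Its nodes are labeled by nonempty sets of vertices. The root is labeled by $V$, and the labels of the children of a node partition the label of that node.

When does such a tree describe the network well? Kennedy, Morgenstern, Wilfong and Zhang [9] extracted two rules from Räcke's work on oblivious routing [12]. The first concerns a single community. The boundary of any subset of at most half its size should be less than $\lambda$ times the connection of that subset to the rest of the community. The second concerns siblings. A group of them covering at most half of their parent should not be connected to one another more than $\delta$ times as strongly as to the other siblings, since such a group signals a missing level.

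Each rule is easy to satisfy alone: a flat tree obeys the first and a binary tree obeys the second. The question is *which pairs $(\lambda,\delta)$ can be achieved together in every graph*. Räcke's argument gives $(O(\log n),O(\log n))$, where $n=|V|$ and $\log$ is to base 2. The main theorem of [9, Theorem 5] asserts that a decomposition exists whenever

$$\lambda\ge4\log n\qquad\text{and}\qquad\delta\ge\Big(1-\frac{2\log n}{\lambda}\Big)^{-1}.\tag{1}$$

We show that, for $\lambda\ge 3$ and $\delta\ge 1$, the answer is governed by the symmetric function

$$H(\lambda,\delta)=\lambda\ln\Big(1+\frac\delta\lambda\Big)+\delta\ln\Big(1+\frac\lambda\delta\Big).$$

For all graphs with at most $n$ vertices to have a $(\lambda,\delta)$-HCD, it is sufficient that $H\ge6\log n$ and necessary that $H>\frac1{72}\log n$. Since $H$ is homogeneous of degree one, this determines the achievable pairs up to a common constant factor.

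The table lists some consequences, for fixed $C>0$, fixed $0<\varepsilon\le1$ and large $n$. They follow from $a\ln(1+b/a)\le H\le a\ln(1+b/a)+a$, where $a\le b$ are the two parameters.

| Value of either parameter | Least value of the other that can be guaranteed |
|---|---|
| $C\log n$ | $\Theta(\log n)$ |
| $\log^{1+\varepsilon}n$ | $\Theta(\log n/\log\log n)$ |
| $2^{\sqrt{\log n}}$ | $\Theta(\sqrt{\log n})$ |
| $n^{\varepsilon}$ | $\Theta(1/\varepsilon)$ |

The first row contradicts the assertion that (1) suffices. Section 2.1 locates the step of [9] responsible and defines the *weak* HCDs for which that step is valid. To our knowledge, the other rows are the first valid guarantees for general weighted graphs with either parameter below logarithmic order.

### 1.1 Contribution and Organization

All results are for $\lambda\ge3$ and $\delta\ge1$.

- In Section 2.2 we construct, in exponential time, a $(\lambda,\delta)$-HCD of any graph with $\log n\le(\frac12-\frac1\lambda)H(\lambda,\delta)$. Each community is partitioned by minimizing one objective, a sum of boundaries weighted by size.

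- The same construction gives a weak HCD whenever $\lambda\ge2+2\log n/\ln(1+\delta)$. At $\delta=2$ this lowers the $4\log n$ of (1) to $2+1.83\log n$. For larger $\delta$ it allows sublogarithmic and even constant $\lambda$.

- In Sections 3.1 and 3.2 we show that both bounds are optimal up to constant factors. The examples are unweighted and regular, and they exclude trees of every shape and height.

- In Section 3.3 we show that bounded degree does not rescue (1). For every fixed $\delta$, there are arbitrarily large graphs of maximum degree four that require $\lambda=n^{\Omega(1/\delta)}$.

### 1.2 Related Work

We discuss only the work nearest to our proofs, and refer to [9] for background on community detection.

*Hierarchies for Routing and Cuts.*

Bienkowski, Korzeniowski and Räcke [2] and Harrelson, Hildrum and Rao [6] gave polynomial-time variants of the hierarchy of [12]. Räcke and Shah [13] improved the guarantees for cuts. Hajiaghayi [5] recently showed that one tree can approximate all cuts within the optimal factor $\Theta(\log n)$, by minimizing a potential over binary trees. Goranci, Räcke, Saranurak and Tan [4] build hierarchies of boundary-linked expanders, imposing their conditions in successively contracted graphs. These papers study how well a tree represents cuts or flows, rather than the trade-off between the two rules above.

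*Size-Dependent Objectives.*

The moves that we analyze, merging a linked group and splitting off a detached set, come from [12, 9]. Expansion requirements that are relaxed for smaller clusters appear in [13, 1, 7]. Dasgupta [3] weights cuts by cluster size to evaluate hierarchical clusterings, and Tomon [14] finds expanders by maximizing a size-normalized density. Our objective is in the same spirit. The new ingredient is a sequence of weights that balances the two rules at every scale.

*Graphs Without Expanding Subgraphs.*

Moshkovitz and Shapira [11] use subgraphs of the hypercube to prove lower bounds for expander decompositions. They sum over coordinate cuts, following Linial, London and Rabinovich [10], and we do the same. Our distance-$t$ cube is a variant of the noisy hypercube, whose small sets are well known to expand (see [8]). Replacing vertices by grids is a standard way to reduce degrees. Our proofs are self-contained.

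## 2. HIERARCHICAL COMMUNITY DECOMPOSITIONS

### 2.1 $(\lambda,\delta)$-HCD and Its Weak Form

Let $G=(V,E)$ be an undirected loopless graph with $n\ge2$ vertices and nonnegative weights $w_{xy}$, where non-edges have weight zero. Write

$$\mathbf{cap}(X,Y)=\sum_{x\in X,\,y\in Y}w_{xy},\qquad\partial_S(X)=\mathbf{cap}(X,S\setminus X),\qquad\partial(X)=\partial_V(X).$$

The next three definitions are those of [9] with denominators cleared. A ratio $0/0$ does not count as a violation.

**DEFINITION 1.** *A set $U\subset S$ with $|U|\le\frac12|S|$ is* $\lambda$-detached in $S$ *if $\partial(U)>0$ and $\partial(U)\ge\lambda\,\partial_S(U)$.*

**DEFINITION 2.** *Let $P_1,\dots,P_k$ partition $S$. For a union of parts $R=\bigcup_{i\in I}P_i$, put*

$$\tau(R)=\sum_{i,j\in I,\ i\ne j}\mathbf{cap}(P_i,P_j).$$

*The union $R$ is* $\delta$-linked in $S$ *if $|R|\le\frac12|S|$ and $\tau(R)>\delta\,\partial_S(R)$.*

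The sum is over ordered pairs. Using unordered pairs would only rescale $\delta$ by a factor of two.

**DEFINITION 3.** *A decomposition tree is a* $(\lambda,\delta)$-HCD *if*

1. *no label contains a $\lambda$-detached set;*
2. *no union of labels of children of a node is $\delta$-linked in the label of that node; and*
3. *every leaf is labeled by a single vertex.*

The last step in the proof of [9, Lemma 7] deduces $\partial(R)<\tau(R)/\delta$ from the fact that $R$ is $\delta$-linked in $S$. The definition gives only $\partial_S(R)<\tau(R)/\delta$, and the two boundaries can differ by a factor of nearly $\lambda$. The step is valid for the following notion.

**DEFINITION 4.** *A* weak $(\lambda,\delta)$-HCD *is defined in the same way, with $\partial(R)$ in place of $\partial_S(R)$ in Definition 2.*

Condition 1 gives $\partial(R)\le\lambda\,\partial_S(R)$ whenever $|R|\le\frac12|S|$. Therefore

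$$\text{every weak }(\lambda,\delta)\text{-HCD is a }(\lambda,\lambda\delta)\text{-HCD.}\tag{2}$$

The argument of [9] thus yields a weak $(4\log n,2)$-HCD, and hence a $(4\log n,8\log n)$-HCD. This is the same order as Räcke's bound.

### 2.2 An Exact Algorithm for HCD

Our main result is the following.

**THEOREM 5.** *Let $\lambda\ge3$ and $\delta\ge1$.*

*(a) Every graph with $\log n\le(\frac12-\frac1\lambda)H(\lambda,\delta)$ has a $(\lambda,\delta)$-HCD in which each child has at most half the size of its parent.*

*(b) Some connected, regular, unweighted graph with $\log n\le72H(\lambda,\delta)$ has no $(\lambda,\delta)$-HCD.*

For weak decompositions the threshold for $\log n$ is $\Theta(\lambda\log(1+\delta))$.

**THEOREM 6.** *Let $\lambda\ge3$ and $\delta\ge1$.*

*(a) Every graph with $\log n\le\frac12(\lambda-2)\ln(1+\delta)$ has a weak $(\lambda,\delta)$-HCD in which each child has at most half the size of its parent.*

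*(b) Some connected, regular, unweighted graph with $\log n\le(\lambda+2)(2+\ln(1+\delta))$ has no weak $(\lambda,\delta)$-HCD.*

We prove the parts (a) here and the parts (b) in Section 3.

Let $\ell=\lfloor\log n\rfloor$, and fix numbers $1=g_0>g_1>\dots>g_\ell>0$, to be chosen later. For $0\le j<\ell$ define

$$\Lambda_j=\frac{2g_j}{g_j-g_{j+1}}>2,\qquad\text{so that}\qquad1-\frac2{\Lambda_j}=\frac{g_{j+1}}{g_j}.$$

For a set $X$ with $1\le|X|\le n/2$, define

$$r(X)=\lfloor\log|X|\rfloor\le\ell-1,\qquad\mathrm{cost}(X)=\frac{\partial(X)}{g_{r(X)}}.$$

Call $S$ *cohesive* if no nonempty $U\subset S$ with $|U|\le\frac12|S|$ is $\Lambda_{r(U)}$-detached in $S$. The threshold thus depends on the size of the subset being tested. Both existence results follow from the next lemma, applied from the root downwards.

**LEMMA 7.** *Every $S\subseteq V$ with $|S|\ge2$ has a partition such that*

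*(i) each part has size at most $\frac12|S|$;*

*(ii) each part is cohesive; and*

*(iii) each nonempty union $R$ of parts with $|R|\le\frac12|S|$ satisfies $\tau(R)\le(1/g_{r(R)}-1)\,\partial(R)$.*

*Algorithm 1 returns such a partition.*

**Algorithm 1:** CHEAPESTPARTITION

```
Input:  S ⊆ V with |S| ≥ 2.
Output: A partition of S satisfying (i), (ii) and (iii).
begin
    list the partitions of S whose parts have size at most |S|/2
    keep those minimizing the sum of cost(P) over their parts P
    return one of these with the largest number of parts
end
```

PROOF OF LEMMA 7. The partition into singletons is on the list, so the algorithm returns some partition $P_1,\dots,P_k$. It satisfies (i).

For (ii), suppose that $U$ is $\Lambda_j$-detached in a part $P$, where $j=r(U)$. Put $U'=P\setminus U$. Since $\partial_P(U)\le\partial(U)/\Lambda_j$,

$$\partial(P)=\partial(U)-2\partial_P(U)+\partial(U')\ \ge\ \frac{g_{j+1}}{g_j}\,\partial(U)+\partial(U').$$

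From $|P|\ge2|U|$ we get $g_{r(P)}\le g_{j+1}$. Also $g_{r(P)}\le g_{r(U')}$. Dividing by $g_{r(P)}$ gives

$$\mathrm{cost}(P)\ge\mathrm{cost}(U)+\mathrm{cost}(U').$$

Splitting $P$ into $U$ and $U'$ would add a part without increasing the cost. This contradicts the choice of the partition.

For (iii), let $R=\bigcup_{i\in I}P_i$ have size at most $\frac12|S|$. Merging these parts gives a partition on the list, which cannot be cheaper. As every $g_j\le1$,

$$\partial(R)+\tau(R)=\sum_{i\in I}\partial(P_i)\le\sum_{i\in I}\mathrm{cost}(P_i)\le\mathrm{cost}(R)=\frac{\partial(R)}{g_{r(R)}}.\qquad\square$$

Let $T$ be the tree obtained by applying Algorithm 1 to $V$, and then recursively to every part with at least two vertices. Its leaves are singletons, and each child has at most half the size of its parent. Every label is cohesive. This holds for $V$ because all $\Lambda_j>1$, and for the other labels by (ii). Hence $T$ satisfies Condition 1 provided that all $\Lambda_j\le\lambda$. It remains to choose the $g_j$.

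PROOF OF THEOREM 5(a). For real $y\le1$ let

$$h(y)=\max\Big\{\frac y\lambda,\ \frac{1-y}\delta\Big\}>0,$$

and set $g_0=1$ and $g_{j+1}=g_j-2h(g_j)$. We first check that this sequence is admissible.

**OBSERVATION 8.** *If $\log n\le(\frac12-\frac1\lambda)H(\lambda,\delta)$, then $g_\ell>0$.*

PROOF. The two terms in $h$ are equal at $y^*=\lambda/(\lambda+\delta)$. Therefore

$$\int_0^1\frac{dy}{h(y)}=\int_0^{y^*}\frac{\delta\,dy}{1-y}+\int_{y^*}^1\frac{\lambda\,dy}{y}=H(\lambda,\delta).$$

The slope of $h$ never exceeds $1/\lambda$. So for $g_{j+1}<y\le g_j$,

$$h(y)\ge h(g_j)-\frac{g_j-y}{\lambda}>\Big(1-\frac2\lambda\Big)h(g_j).$$

This interval has length $2h(g_j)$, so the integral of $1/h$ over it is less than $2\lambda/(\lambda-2)$. Summing over $j<\ell$,

$$\int_{g_\ell}^1\frac{dy}{h(y)}<\frac{2\lambda\ell}{\lambda-2}\le H(\lambda,\delta)=\int_0^1\frac{dy}{h(y)}.$$

Hence $g_\ell>0$. $\square$

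For this sequence $\Lambda_j=g_j/h(g_j)\le\lambda$, so Condition 1 holds. Now let $S$ label a non-leaf node. Let $R$ be a nonempty union of its children with $|R|\le\frac12|S|$, and put $j=r(R)$. Using first (iii) and then the cohesiveness of $S$,

$$\tau(R)\le\frac{1-g_j}{g_j}\,\partial(R)\le\frac{1-g_j}{g_j}\,\Lambda_j\,\partial_S(R)=\frac{1-g_j}{h(g_j)}\,\partial_S(R)\le\delta\,\partial_S(R).$$

This is Condition 2, and Theorem 5(a) follows. $\square$

PROOF OF THEOREM 6(a). Take $g_j=(1-2/\lambda)^j$, so that every $\Lambda_j=\lambda$. For $j\le\ell$,

$$\frac1{g_j}=\Big(1+\frac2{\lambda-2}\Big)^j\le\exp\Big(\frac{2\log n}{\lambda-2}\Big)\le1+\delta.$$

Now (iii) gives $\tau(R)\le\delta\,\partial(R)$, as required. $\square$

**Remark.** Passing from $\partial(R)$ to $\partial_S(R)$ costs a factor equal to the detachment threshold. With a single threshold this factor is $\lambda$, which cancels the benefit of taking $\lambda$ much larger than $\log n$. In Theorem 5, large subsets are held to a stricter threshold, and the full value $\lambda$ is used only where $1/g_j-1$ is small.

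## 3. NETWORKS WITHOUT GOOD DECOMPOSITIONS

We begin with the hypercube, which shows the method. Two variations on it then prove Theorems 5(b) and 6(b). Finally we turn to graphs of bounded degree.

### 3.1 A Simple Example

The obstruction already appears at the bottom of the tree.

**OBSERVATION 9.** *If $G$ has a $(\lambda,\delta)$-HCD, then there is a set $S$ with $|S|\ge2$ that contains no $\lambda$-detached set, and in which every $U\subset S$ with $|U|\le\frac12|S|$ satisfies*

$$\mathbf{cap}(U,U)\le\delta\,\partial_S(U),\qquad\mathbf{cap}(U,V)\le(\lambda+\delta)\,\partial_S(U).\tag{3}$$

PROOF. Let $S$ be a deepest label with at least two vertices. Its children are singletons, so $\tau(U)=\mathbf{cap}(U,U)$, and Condition 2 gives the first inequality. Adding $\partial(U)\le\lambda\,\partial_S(U)$ gives the second. $\square$

In the hypercube $\{0,1\}^d$, split $S$ along a coordinate that is not constant on it, and let $U$ be the smaller side. Then $\partial_S(U)\le|U|$ and $\mathbf{cap}(U,V)=d|U|$. So every HCD of the hypercube has $\lambda+\delta\ge\log n$.

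### 3.2 Examples for All Parameters

For small $\lambda$ we give the coordinates geometrically increasing multiplicities.

**LEMMA 10.** *For $\lambda\ge3$ and $\delta\ge1$, some connected, regular, unweighted graph with $\log n\le(\lambda+2)(2+\ln(1+\delta/\lambda))$ has no $(\lambda,\delta)$-HCD.*

PROOF. Put $\sigma_0=0$ and

$$b_i=\max\Big\{1,\Big\lfloor\frac{\sigma_{i-1}}{\lambda-1}\Big\rfloor\Big\},\qquad\sigma_i=\sigma_{i-1}+b_i.$$

Let $d$ be the least index with $\sigma_d>\lambda+\delta$. Let $M=b_d$, which is the largest of $b_1,\dots,b_d$.

The vertex set is $\{0,1\}^d\times\mathbb Z_M$. Join $(x,p)$ to $(y,q)$ by an edge of *direction $i$* if $x$ and $y$ differ exactly in coordinate $i$ and $p+q\in\{0,\dots,b_i-1\}$ modulo $M$. Each vertex has $b_i$ edges of direction $i$, so the graph is $\sigma_d$-regular. It is connected, because in direction $d$ all pairs $p,q$ are joined and every direction has edges.

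Suppose that $S$ is as in Observation 9. No single vertex is detached in $S$, so $S$ spans an edge. Let $i$ be the least of the $d$ coordinates that is not constant on $S$, and let $U$ be the smaller of the two classes into which it splits $S$. All edges at $U$ of direction less than $i$ leave $S$. Thus

$$\partial_S(U)\le b_i|U|,\qquad\partial(U)\ge\sigma_{i-1}|U|+\partial_S(U).$$

If $b_i=1$, then (3) gives $\sigma_d\le\lambda+\delta$, a contradiction. If $b_i>1$, then $\sigma_{i-1}\ge(\lambda-1)b_i$, so $U$ is $\lambda$-detached, again a contradiction.

It remains to bound $n$. Put $\eta=\ln(1+\delta/\lambda)$ and $u_i=\sigma_i-(\lambda-1)$. Since $b_i\ge\sigma_{i-1}/(\lambda-1)-1$, we have $u_i\ge\frac\lambda{\lambda-1}u_{i-1}$. Since $\sigma_i\ge i$, we have $u_{\lfloor2\lambda\rfloor}>\lambda$. As $\frac{\lambda}{\lambda-1}\ge e^{1/\lambda}$, a further $\lceil\lambda\eta\rceil$ steps take $u_i$ above $\lambda e^\eta=\lambda+\delta$. So $d\le2\lambda+\lambda\eta+1$.

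Also $M\le(\lambda+\delta)/(\lambda-1)\le2e^\eta$, so $\log M\le1+2\eta$. Hence $\log n=d+\log M\le(\lambda+2)(2+\eta)$. $\square$

PROOF OF THEOREM 6(b). Apply Lemma 10 to the pair $(\lambda,\lambda\delta)$ and use (2). $\square$

For large $\lambda$ we let an edge change several coordinates at once. Let $s\ge1$ be an integer and let $t=2s-1<d$. The graph $Q_{d,t}$ has vertex set $\{0,1\}^d$, and its edges are the pairs at Hamming distance exactly $t$. It is regular of degree $D=\binom dt$. It is connected, since two steps can flip any two coordinates and $t$ is odd.

The next lemma allows edge weights, which we need in Section 3.3.

**LEMMA 11.** *Let $F$ be a subgraph of $Q_{d,t}$ on a vertex set $A$, with edge weights in $[0,W]$ that are not all zero. Suppose that for each coordinate $i$, one of the two classes into which $i$ splits $A$, say $U_i$ (possibly empty), satisfies*

$$\mathbf{cap}_F(U_i,U_i)\le\delta\,\mathbf{cap}_F(U_i,A\setminus U_i),\qquad D|U_i|\le(\lambda+\delta)\,\mathbf{cap}_F(U_i,A\setminus U_i).\tag{4}$$

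*Then*

$$W(\lambda+\delta)\ \ge\ 2(\delta+2)\Big(\frac{d}{4t(\delta+2)}\Big)^s.\tag{5}$$

PROOF. After complementing some coordinates, we may assume that $U_i=\{x\in A:x_i=1\}$. View vertices as subsets of $\{1,\dots,d\}$. Let $m>0$ be the total edge weight of $F$. Each edge crosses exactly $t$ coordinate cuts, so summing (4) over $i$ gives

$$2\sum_{xy\in E(F)}w_{xy}\,|x\cap y|\le\delta tm,\qquad D\sum_{x\in A}|x|\le(\lambda+\delta)tm.\tag{6}$$

Orient each edge from the larger set to the smaller. There are no ties, as $t$ is odd. Put $K=(\delta+2)t$. The tail of an edge $xy$ has size at most $|x\cap y|+t$. By (6), the weighted average size of a tail is at most $K/2$. By Markov's inequality, the edges whose tail has size at most $K$ carry weight at least $m/2$.

We now count the edges with a given tail $x$. Such an edge flips $t$ coordinates, at least $s$ of which lie in $x$. In a uniformly random sequence of $t$ distinct coordinates, $s$ prescribed entries all lie in $x$ with probability at most $(|x|/d)^s$. Also $\binom ts\le2^{t-1}=4^{s-1}$. So for $|x|\le K$, the number of edges with tail $x$ is at most

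$$D\binom ts\Big(\frac{|x|}d\Big)^s\le\frac{D|x|}{4K}\Big(\frac{4K}d\Big)^s.$$

Summing over $x$ and using (6) again,

$$\frac m2\le\frac W{4K}\Big(\frac{4K}d\Big)^sD\sum_{x\in A}|x|\le\frac{W(\lambda+\delta)\,m}{4(\delta+2)}\Big(\frac{4K}d\Big)^s.$$

This rearranges to (5). $\square$

If $Q_{d,t}$ has a $(\lambda,\delta)$-HCD, then (5) holds with $W=1$. Indeed, let $F$ be the subgraph induced by the set $S$ of Observation 9, and take each $U_i$ to be the smaller class. Then (4) is exactly (3).

**Remark.** For $t=3$ this says that every HCD of $Q_{d,3}$ satisfies

$$(\lambda+\delta)(\delta+2)\ge\frac{\log^2n}{72}.$$

The pair $\lambda=4\log n$, $\delta=2$ is allowed by (1), but it violates this inequality for every $d\ge1153$. These graphs are therefore explicit counterexamples to [9, Theorem 5].

PROOF OF THEOREM 5(b). We use the inequality $\ln(1+u)\ge u/2$ for $0\le u\le1$.

Suppose that $\lambda\le\delta$, and put $\eta=\ln(1+\delta/\lambda)$. Then $H\ge\lambda(\eta+\frac12)$, so the graph of Lemma 10 has $\log n\le(\lambda+2)(2+\eta)\le8H$.

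Suppose instead that $\lambda>\delta$, and put $\eta=\ln(1+\lambda/\delta)$. Then $H\ge\delta(\eta+\frac12)$. Take

$$s=\lceil\eta\rceil,\qquad t=2s-1,\qquad d=\lfloor12t(\delta+2)\rfloor\ge4e\,t(\delta+2).$$

The right side of (5) is at least $2(\delta+2)e^\eta$, which exceeds $\lambda+\delta$. So $Q_{d,t}$ has no $(\lambda,\delta)$-HCD. Finally, $\log n=d\le36\delta(2\eta+1)\le72H$. $\square$

### 3.3 Sparse Networks

The graphs above have growing degrees, whereas many real networks are sparse. The obstruction persists at bounded degree.

**THEOREM 12.** *There is an absolute constant $C$ such that, for all $\lambda\ge3$ and $\delta\ge1$, some connected unweighted graph of maximum degree four with $\log n\le C\delta\log\lambda$ has no $(\lambda,\delta)$-HCD.*

This matches Theorem 5(a) up to a constant factor whenever $\lambda\ge\delta^{1+\varepsilon}$ for a fixed $\varepsilon>0$.

PROOF. Set

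$$s=\lceil2\ln\lambda\rceil,\qquad t=2s-1,\qquad d=\lfloor12t(\delta+2)\rfloor,$$

$$D=\binom dt,\qquad B=2\lceil\lambda D\rceil^2,\qquad L=6B(D+1).$$

Replace each vertex $x$ of $Q_{d,t}$ by an $L\times L$ grid $C_x$. In its top row, mark *ports* in columns $6B,12B,\dots,6DB$, one for each neighbor of $x$. For each edge $xy$ of $Q_{d,t}$, join the two corresponding ports by an edge, called the *link* $xy$.

The resulting graph is connected and has maximum degree four. Since $n=2^dL^2$ and $D\le2^d$, we have $\log n=O(\delta\log\lambda)$. Suppose that it has a $(\lambda,\delta)$-HCD. We will extract a weighted subgraph of $Q_{d,t}$ that contradicts Lemma 11.

We need one fact about grids: a set $X$ of at most $L^2/2$ grid vertices is left by at least $\sqrt{|X|/2}$ grid edges. By symmetry, assume that $X$ meets at least $\sqrt{|X|}$ rows. If it contains no full row, each of these rows supplies an edge. Otherwise $X$ meets every column and fills at most $L/2$ of them, so at least $L/2\ge\sqrt{|X|/2}$ columns supply an edge.

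*Step 1: choosing a community.* Every label induces a connected subgraph, since otherwise its smallest component would be detached. Call a set $X$ *large at $x$* if $|X\cap C_x|>B$. Let $S$ be a deepest label that is large at two or more vertices of $Q_{d,t}$, and let $A$ be the set of these vertices. Such a label exists because the root qualifies. We claim that

$$|C_x\setminus S|\le B\qquad\text{for all }x\in A.\tag{7}$$

It suffices to check the $x\in A$ for which $U=S\cap C_x$ is smallest. Here $|U|\le\frac12|S|$ and $\partial_S(U)\le D$, so $\partial(U)\le\lambda D$. By the grid fact, either $U$ or $C_x\setminus U$ has at most $2(\lambda D)^2\le B$ vertices. Since $|U|>B$, (7) follows.

*Step 2: grouping its children.* Let $N_x$ consist of $C_x$ and, for each neighbor $y$ of $x$, the vertices of $C_y$ within grid distance $B$ of the port of the link $xy$.

Consider a connected set $X$ and a set $A'\subseteq A$. Assume that $X$ meets $\bigcup_{x\in A'}C_x$ and is large at no vertex outside $A'$. For $y\notin A'$, call each component of $X\cap C_y$ a *stub*. A stub has at most $B$ vertices, so it contains at most one port. It is therefore joined to the rest of $X$ by exactly one edge, a link. This link cannot lead to another stub, since the two stubs would then form a component of $X$. So no two stubs are adjacent, and each stub hangs from some $C_x$ with $x\in A'$ and lies in $N_x$.

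We now give each child $P$ of $S$ a *home* $x\in A$ with $P\subseteq N_x$.

- If $P$ meets $\bigcup_{x\in A}C_x$, choose $x\in A$ maximizing $|P\cap C_x|$. By the choice of $S$, the set $P$ is large at no vertex other than $x$. The preceding paragraph, with $X=P$ and $A'=\{x\}$, gives $P\subseteq N_x$.
- Otherwise, apply that paragraph with $X=S$ and $A'=A$. The connected set $P$ lies in a single stub of $S$. Its home is the $x$ from whose grid this stub hangs.

Let $S_x\subseteq N_x$ be the union of the children with home $x$. The sets $S_x$, for $x\in A$, are disjoint and cover $S$. Let $F$ be the graph on $A$ with weights $\mathbf{cap}(S_x,S_y)$ for $x\neq y$.

*Step 3: $F$ is a subgraph of $Q_{d,t}$ with weights at most $\lambda$.* Consider an edge between $S_x$ and $S_y$. It cannot lie in a third grid, because there the parts of $N_x$ and $N_y$ are at distance at least $4B$. So it is the link $xy$, or it lies in $C_x$ or $C_y$. In each case $x$ and $y$ are adjacent in $Q_{d,t}$.

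If $S_x\cap C_y$ and $S_y\cap C_x$ are both empty, the weight of $xy$ is at most 1. Otherwise, by symmetry, some child $P$ with home $x$ meets $C_y$. Then $U=P\cap C_y$ is a single stub of $P$, and $P$ contains both ends of the link $xy$. No other child contains these ends, so $S_x\cap C_y=U$ and $S_y\cap C_x=\emptyset$. Thus every edge between $S_x$ and $S_y$ leaves $U$. The choice of home gives $|U|\le\frac12|P|$, and $\partial_P(U)=1$. Hence $\mathbf{cap}(S_x,S_y)\le\partial(U)\le\lambda$.

*Step 4: $\partial(S_x)\ge D$ for each $x\in A$.* For each neighbor $y$ of $x$, form a path from the link $xy$ and the top $2B+2$ vertices in the columns of its two ports. These $D$ paths are disjoint.

Each path has $B+1$ vertices in $C_x$ at distance more than $B$ from the top row. By (7), one of them belongs to $S$. It lies in no $N_z$ with $z\ne x$, so it belongs to $S_x$. The end of the path in $C_y$ is outside $N_x$. So each path contains an edge leaving $S_x$, as claimed.

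In particular, every $S_x$ is nonempty. Since $S$ is connected and $|A|\ge2$, the weights of $F$ are not all zero.

*Step 5: the contradiction.* Each coordinate $i$ splits $A$ into two classes. Let $U_i$ be a class for which $R_i=\bigcup_{x\in U_i}S_x$ has size at most $\frac12|S|$. Then $R_i$ is a union of children of $S$, and $\partial_S(R_i)=\mathbf{cap}_F(U_i,A\setminus U_i)$. Conditions 1 and 2, together with Step 4, give

$$\mathbf{cap}_F(U_i,U_i)\le\tau(R_i)\le\delta\,\partial_S(R_i),$$

$$D|U_i|\le\sum_{x\in U_i}\partial(S_x)=\mathbf{cap}_F(U_i,U_i)+\partial(R_i)\le(\lambda+\delta)\,\partial_S(R_i).$$

So Lemma 11 applies with $W=\lambda$. Since $d\ge4e\,t(\delta+2)$, it yields

$$\lambda(\lambda+\delta)\ge2(\delta+2)e^s\ge2(\delta+2)\lambda^2,$$

which is false. $\square$

## 4. CONCLUSION

For $\lambda\ge3$ and $\delta\ge1$, the smallest graph without a $(\lambda,\delta)$-HCD has $2^{\Theta(H(\lambda,\delta))}$ vertices, and the smallest without a weak one has $(1+\delta)^{\Theta(\lambda)}$ vertices. Räcke's pair $(O(\log n),O(\log n))$ is thus one point on an optimal trade-off curve. Either parameter can be lowered at the expense of the other, and minimizing size-weighted boundaries attains the whole curve up to a constant factor.

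Several questions remain. We have not determined the leading constants or treated $\lambda<3$. Our construction takes exponential time, and we do not know whether the same guarantees can be reached in polynomial time. Finally, our counterexamples are very large worst-case graphs, so they do not bear on the experiments reported in [9].
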